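\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\underline{a}}
\newcommand{\bu}{\underline{u}}
\newcommand{\ta}{\overline{a}}
\newcommand{\tu}{\overline{u}}

\title{\LARGE \bf Tight Recovery Exponents for Uncoupled Learning of Optimal Stable Matches in Markets with Substitutable Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proposers who observe only their own payoffs can learn to spend all but a fraction $\delta$ of their time at the proposer-optimal stable match of a one-to-one market. How long must this take? We answer this question, up to factors that depend only on the numbers of agents, for rules that receive noiseless payoffs and must recover from arbitrary initial states, so that they cannot rely on a common clock. In many-to-one markets with $n\geq2$ proposers and at least two acceptors with substitutable preferences, the best worst-case recovery time is $\Theta(\delta^{-\lfloor n/2\rfloor-1})$. It falls to $\Theta(\delta^{-2})$ under the law of aggregate demand, and in one-to-one markets where acceptors may find some proposers unacceptable. These lower bounds allow unlimited memory. They are attained by a single trial-and-error rule that stores two actions, two utilities and two bounded counters. In one-to-one markets where everyone is acceptable, we show that $\delta^{-2}$ remains optimal among rules with a bounded number of states. The same rule recovers \emph{some} stable match in time $O(1/\delta)$ in all of these markets, so the larger exponents are the price of optimality.
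\end{abstract}

\section{Introduction}

How does a group discover an improvement that none of its members can test alone? Suppose that two workers would each like the other's job, while each employer prefers the worker it already has. The arrangement is stable, and either worker who applies for the other job is turned down. Exchanging jobs would also be stable, and better for both workers. They find this out only if both leave their posts at the same time.

A clearinghouse avoids this difficulty. Deferred acceptance computes the \textit{proposer-optimal stable match} (POSM) \cite{gale}, and it continues to do so when acceptors take several partners and regard them as substitutes \cite{kelso,hatfield,aygun}. In a decentralized market, proposers must find the POSM through their own applications, and every unsuccessful application disturbs a match that may already be the right one.

Shah, Ferguson and Marden \cite{shah} showed that this is possible in one-to-one markets. Building on trial-and-error learning \cite{young,pradelski}, they gave a completely uncoupled rule under which the POSM is eventually played with probability as close to one as desired. Related rules reach stable matches under noisy feedback \cite{etesami} or when both sides are learning \cite{shah2}. The guarantee in \cite{shah} comes without a rate, and its authors point to faster convergence as a direction for further work.

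Rates are known in other models. Bandit algorithms that start from a common clock attain logarithmic regret relative to the POSM \cite{kong}. Closest to our question, Chen, Gao and Zhang \cite{chen} maintain the POSM under unannounced arrivals and departures with no common clock. Their number of mismatched timesteps is linear in the time of the last change and logarithmic in the horizon. Their protocol uses growing counters in one-to-one markets where everyone is acceptable, and their lower bound rests on the need for a \textit{single} proposer to keep checking for a vacancy. None of these results measures the cost of making several proposers move together.

In this paper, we determine the \textbf{optimal trade-off between long-run error and recovery time} for markets of any fixed size. With substitutable preferences, a long-run error of $\delta$ forces a worst-case recovery time of order $\delta^{-\lfloor n/2\rfloor-1}$ from an arbitrary initial state, however much memory the $n$ proposers have. A \textbf{simple learning rule} attains this bound, and thereby extends the theorem of \cite{shah} to all such markets. Under the law of aggregate demand the same rule needs only time $\delta^{-2}$, which is again optimal. In the exact model of \cite{shah}, we prove that no rule with boundedly many states improves on $\delta^{-2}$.

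The exponents come from a question suggested by Lemma 3 of \cite{shah}, which shows that a one-to-one market can climb to a better stable match after one suitable proposer becomes single. How many proposers must become single in general? We show that half of them always suffice, that one suffices under the law of aggregate demand, and that each costs a factor of $1/\delta$.

Section \ref{sec:model} describes the market, and Section \ref{sec:results} states the results. Sections \ref{sec:rule} and \ref{sec:example} present the rule and the market that is hardest to learn. The proofs follow the conclusion, in Section \ref{sec:proofs}.

\section{Model}\label{sec:model}

\subsection{Market Model}

A market $\mathbf{M}$ has proposers $\mathbf{P}\triangleq\{P_1,\dots,P_n\}$ and acceptors $\mathbf{A}\triangleq\{A_1,\dots,A_m\}$. Each proposer $P$ has an injective utility function $O_P:\mathbf{A}\cup\{\emptyset\}\to[0,1]$ with $O_P(\emptyset)=0$, which induces a preference order $\succ_P$. Each acceptor $A$ has a \textit{choice function}, which selects a subset $\Ch_A(S)$ from each set $S\subseteq\mathbf{P}$ of applicants. We write $S+P$ for $S\cup\{P\}$. Throughout, acceptors have \textit{substitutable preferences}, by which we mean the following two standard properties:
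\begin{itemize}
\item \textit{Substitutability:} if $P\in S'\subseteq S$ and $P\in\Ch_A(S)$, then $P\in\Ch_A(S')$.
\item \textit{Consistency:} if $\Ch_A(S)\subseteq S'\subseteq S$, then $\Ch_A(S')=\Ch_A(S)$.
\end{itemize}

A market obeys the \textit{law of aggregate demand} (LAD) if $S'\subseteq S$ implies $|\Ch_A(S')|\leq|\Ch_A(S)|$ \cite{alkan,hatfield}. This holds, for example, when each acceptor strictly ranks the proposers it finds acceptable and takes the best acceptable applicants up to a quota. If every such quota is one, the market is \textit{one-to-one}. A market is \textit{complete} if $\Ch_A(\{P\})=\{P\}$ for all $A$ and $P$. The markets of \cite{shah} are the complete one-to-one markets.

\subsection{Game Model}

Each proposer plays an action in $\mathbf{A}\cup\{\emptyset\}$, and each acceptor applies its choice function to its applicants. A proposer $P$ who is accepted by $A$ receives utility $O_P(A)$. All other proposers receive zero.

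The outcome is a \textit{match} $\mu$: an assignment of a partner $\mu(P)\in\mathbf{A}\cup\{\emptyset\}$ to each proposer such that the set $\mu(A)$ assigned to each acceptor satisfies $\Ch_A(\mu(A))=\mu(A)$. We say that $A$ \textit{would accept} $P$ if $P\in\Ch_A(\mu(A)+P)$, and otherwise that $A$ \textit{would reject} $P$. The pair $(P,A)$ \textit{blocks} $\mu$ if $A\succ_P\mu(P)$ and $A$ would accept $P$. A match with no blocking pair is \textit{stable}. We write $\nu\geqslant\mu$ if every proposer weakly prefers $\nu$ to $\mu$, and $\nu>\mu$ if also $\nu\neq\mu$. Every market has a stable match $\mu^*$, the POSM, with $\mu^*\geqslant\mu$ for all stable $\mu$ \cite{hatfield,aygun}.

To \textit{satisfy} a blocking pair $(P,A)$ is to move $P$ to $A$, let $A$ keep $\Ch_A(\mu(A)+P)$, and leave the proposers it rejects unmatched. A set $R$ of proposers \textit{unlocks} a stable match $\mu$ if, once the members of $R$ are made unmatched, one can reach a stable match other than $\mu$ by successively satisfying blocking pairs $(P,A)$ with $A\succeq_P\mu(P)$.

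The \textit{depth} $d(\mathbf{M})$ is the least $d\geq0$ such that every stable match $\mu\neq\mu^*$ is unlocked by at most $d$ proposers. The empty set unlocks nothing, so the depth is zero exactly when the stable match is unique. Lemma \ref{lem:depth} shows that $d(\mathbf{M})\leq\lfloor n/2\rfloor$ always, and that $d(\mathbf{M})\leq1$ under LAD.

\section{Learning Model and Main Results}\label{sec:results}

The game is repeated in timesteps $t=1,2,\dots$, producing matches $\mu^t$. A \textit{learning rule} $\Gamma$ gives each proposer a set of states, an action distribution for each state, and a randomized update that depends on the proposer's own state, action and realized utility. Proposers randomize independently. The state set may be infinite, and a state may record the proposer's whole history, so this covers all the completely uncoupled rules of \cite{shah}. In our lower bounds, a proposer's rule may also depend on $n$, on their identity and on their own utility function.

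We say that $\Gamma$ is \textit{$(\delta,T)$-accurate} in $\mathbf{M}$ if, from every profile of initial states,
\begin{equation}\label{eq:accurate}
\E\,\big|\{r\leq t:\mu^r\neq\mu^*\}\big|\leq\delta t+T\qquad\text{for all }t.
\end{equation}
We call $\delta$ the \textit{long-run error} and $T$ the \textit{recovery time}. As with stochastic stability, the guarantee does not depend on where play begins. This requirement is essential to our lower bounds, since it prevents the proposers from following a schedule that begins at a commonly known moment. It is the relevant requirement when proposers bring experience from elsewhere or when the market has changed without notice.

\smallskip
\emph{For a given long-run error, what is the smallest recovery time that a learning rule can guarantee?}
\smallskip

For a class of markets with $n$ proposers and $m$ acceptors, let $T^*(\delta)$ be the infimum of those $T$ for which one rule is $(\delta,T)$-accurate in every market of the class.

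\begin{theorem}\label{thm:main}
Fix $n,m\geq2$. As $\delta\to0$, with implied constants depending on $n$ and $m$:
\begin{enumerate}
\item For all markets with substitutable preferences,
\[T^*(\delta)=\Theta\big(\delta^{-\lfloor n/2\rfloor-1}\big).\]
\item For the markets that also obey LAD, $T^*(\delta)=\Theta(\delta^{-2})$.
\item For one-to-one markets, not necessarily complete, $T^*(\delta)=\Theta(\delta^{-2})$.
\end{enumerate}
If $n\geq3$, statements 1 and 2 remain true when the classes are restricted to complete markets.
\end{theorem}

Complete one-to-one markets need a different argument. There, a proposer can expect a desired acceptor to become available now and then, and can use these occasions to keep time with its holder. The next theorem limits what this can achieve with a given amount of memory.

\begin{theorem}\label{thm:memory}
Let $n,m\geq2$ and $0<\delta\leq1/4$. Suppose that a rule uses at most $s$ states for each proposer and each utility function, and is $(\delta,T)$-accurate in every complete one-to-one market of this size. Then
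\[T\geq\frac14\left\lfloor\frac{1}{40000\,s\,\delta^2}\right\rfloor.\]
\end{theorem}

All of our upper bounds come from the rule in Section \ref{sec:rule}. It has an experimentation rate $\epsilon$ and an integer threshold $K$, and it is given no information about preferences.

\begin{theorem}\label{thm:rule}
Fix $n$, $m$ and $K\geq2$. There are $C,\epsilon_0>0$, depending only on these numbers, such that the following hold for $0<\epsilon\leq\epsilon_0$, in every market of depth $d\leq K-2$ and from every initial state:
\begin{enumerate}
\item The expected number of unstable matches among $\mu^1,\dots,\mu^t$ is at most $C(\epsilon t+1/\epsilon)$.
\item The rule is $(C\epsilon,\,C\epsilon^{-d-1})$-accurate.
\item $\Pr(\mu^t\neq\mu^*)$ converges to a limit of at most $C\epsilon$.
\end{enumerate}
In particular, $K=\lfloor n/2\rfloor+2$ serves every market, and $K=3$ serves every market that obeys LAD.
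\end{theorem}

Statement 3 is the guarantee of \cite{shah}, now for all markets with substitutable preferences. When stored utilities are restricted to the range of $O_P$, both our rule and that of \cite{shah} have a number of states that does not depend on $\delta$. Theorems \ref{thm:memory} and \ref{thm:rule} thus show that the best exponent for such rules in the model of \cite{shah} is exactly $2$.

For an informal comparison, the analysis in \cite{shah} has proposers become single at rate $\epsilon^2$ and try again at rate $\epsilon^{1.5}$, while leaving a stable match has resistance $2$. This indicates an error of order at least $\epsilon^{1/2}$ and a recovery time of order at least $\epsilon^{-2}$, and hence an exponent of at least $4$. We do not use this estimate below.

\begin{corollary}\label{cor:horizon}
Fix a class in Theorem \ref{thm:main}, and let $\kappa$ be its exponent, either $\lfloor n/2\rfloor+1$ or $2$. Among rules tuned to a horizon $t$, the smallest expected number of timesteps away from the POSM, in the worst case over markets and initial states, is $\Theta(t^{\kappa/(\kappa+1)})$.
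\end{corollary}

\section{Description of Learning Rule}\label{sec:rule}

The rule keeps the two rates of \cite{shah}: proposers experiment with probability $\epsilon$ and become single with probability $\epsilon^2$. The main change is that a single proposer searches as quickly as everyone else, but remembers their former partner and settles for nothing worse. A proposer's state is $x\triangleq(\ba,\bu,\ta,\tu,w,k)$, where
\begin{itemize}
\item $\ba\in\mathbf{A}\cup\{\emptyset\}$ and $\bu\in[0,1]$ are the \textit{baseline} action and utility, on which the proposer can fall back;
\item $\ta\in\mathbf{A}\cup\{\emptyset\}$ and $\tu\in[0,1]$ are the \textit{trial} action and utility, which describe what the proposer currently plays;
\item $w,k\in\{0,\dots,K-1\}$ count rejections and confirmations of the trial action.
\end{itemize}
Baseline and trial variables also appear in \cite{shah2}, where a trial lasts one timestep. We store utility $0$ with the action $\emptyset$, and take $w=k=0$ when $\ta=\emptyset$. Otherwise the initial state is arbitrary, and the stored utilities may be wrong. To \textit{adopt} $(a,u)$ is to set $(\ta,\tu,w,k)\gets(a,u,0,0)$.

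\begin{algorithm}
\caption{Action selection rule}
\begin{algorithmic}
\Require $x$, $\epsilon$
\State with probability $\epsilon$, \textit{experiment}: play a uniform $a\in\mathbf{A}$
\State with probability $\epsilon^2$, \textit{withdraw}: play $a=\emptyset$
\State with probability $\epsilon^2$, \textit{confirm}: play $a=\ta$
\State with the remaining probability, \textit{repeat}: play $a=\ta$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{State update rule}
\begin{algorithmic}
\Require $x$, action $a$, realized utility $u$, $K$
\If{the proposer experimented}
  \If{$u>\max\{\bu,\tu\}$, or ($\ta=\emptyset$ and $a=\ba$)}
    \State adopt $(a,u)$
  \EndIf
\ElsIf{the proposer withdrew}
  \State adopt $(\emptyset,0)$
\ElsIf{$u>0$}
  \State $(\tu,w)\gets(u,0)$
  \If{the proposer confirmed} $k\gets k+1$ \EndIf
  \If{$\ta=\ba$ or $u\leq\bu$ or $k=K$}
    \State $(\ba,\bu,k)\gets(\ta,u,0)$
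  \EndIf
\ElsIf{$\ta\neq\emptyset$}
  \State $w\gets w+1$
  \If{$w=K$}
    \If{$\ta=\ba$} $(\ba,\bu)\gets(\emptyset,0)$ \EndIf
    \State adopt $(\emptyset,0)$
  \EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

Trial actions move on the timescale $1/\epsilon$ and soon form a stable match. Confirmations raise the baselines on the timescale $1/\epsilon^2$, so a trial that is not part of a stable match rarely survives long enough to become a baseline. Once the baselines form a stable match, they act as a floor beneath subsequent play.

\section{Example}\label{sec:example}

Call an acceptor \textit{tiered} if it partitions the proposers into ranked tiers and accepts exactly the applicants from the best tier that has any. Such a choice function is substitutable and consistent. It describes, for instance, an employer who can run only one production process at a time and hires every applicant trained in the best process available.

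For $1\leq g\leq n/2$, the market $\mathbf{M}_g$ has two disjoint \textit{teams} $G_1$ and $G_2$ of $g$ proposers each. Members of $G_j$ rank $A_{3-j}$ first and $A_j$ second. For $j=1,2$, the first tier of $A_j$ is $G_j$ and its second tier is $G_{3-j}$. Every other acceptor has first tier $G_1\cup G_2$ if $g\geq2$, and ranks $G_1$ first and $G_2$ second if $g=1$. At every acceptor, the remaining proposers follow in singleton tiers, in a common order. The market $\mathbf{M}_g$ is complete, and $\mathbf{M}_1$ is one-to-one.

We obtain a stable match by sending each team to its favorite acceptor and letting the remaining proposers choose in order among the other acceptors. Hence $\mu^*$ sends $G_j$ to $A_{3-j}$. Sending each $G_j$ to $A_j$ instead is also stable. We call $A_j$ the \textit{home} of the members of $G_j$, and say that a member is \textit{away} when playing any other action.

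A member receives \textit{default feedback} if their utility is what they would get by being rejected at their favorite acceptor and accepted at every other one. In $\mathbf{M}_g$, every member receives default feedback unless there is a \textit{breakthrough}: a timestep in which one whole team and at least one member of the other are away. Playing $\mu^*$ is itself a breakthrough.

If members are independently away for a fraction $\delta$ of the time, breakthroughs occur at a rate of order $\delta^{g+1}$. Our rule uses such an opportunity fully. One team withdraws together at a rate of order $\epsilon^{g+1}$ and stays away for about $1/\epsilon$ timesteps, which is long enough for the whole of the other team to find the vacancy.

\section{Conclusion}

We have found the optimal recovery exponents for uncoupled learning of the POSM from arbitrary initial states. With substitutable preferences, stability can be recovered in time $O(1/\delta)$, whereas optimality can require time of order $\delta^{-\lfloor n/2\rfloor-1}$. The law of aggregate demand reduces the exponent to $2$.

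Our bounds are tight in $\delta$ for a fixed market size, and the constants in the upper bound grow at least exponentially with that size. They are also worst-case bounds: we do not claim that $d(\mathbf{M})+1$ is the best exponent in each individual market. For complete one-to-one markets, we establish optimality only when the number of states stays bounded as $\delta\to0$.

\section{Proof of Theorems}\label{sec:proofs}

Sections \ref{sec:markov} and \ref{sec:matching} develop the tools we need from Markov chains and matching theory. Section \ref{sec:upper} analyzes the rule, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:markov} is used only for Theorem \ref{thm:memory}.

\subsection{Markov chains}\label{sec:markov}

Norris, Peres and Zhai \cite{norris} showed that an $s$-state chain first hits a given state at time $t>s$ with probability at most $s/t$. We need a related inequality. It is a discrete version of known bounds for exponential sums \cite{chenprice,erdelyi}, and we include a proof.

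\begin{lemma}\label{lem:peak}
Let $f(t)=x^\top B^tz$, where $B$ is a real $s\times s$ matrix and $x,z\in\mathbb{R}^s$. For every integer $t\geq0$,
\[|f(t)|\leq\frac{s}{t+1}\sum_{r=0}^{2t}|f(r)|.\]
\end{lemma}

\begin{proof}
As $y$ varies, the vectors $(y^\top B^rz)_{r=0}^{t}$ form a space $V$ of dimension at most $s$. We may assume $V\neq\{0\}$. Among bases of $V$ whose vectors have unit $\ell_1$ norm, choose one, $(h_i)$, of largest absolute determinant. By Cramer's rule, every coefficient of a vector $h\in V$ in this basis has absolute value at most $\|h\|_1$.

Since $\sum_r\sum_i|h_i(r)|\leq s$, some $r_0\in\{0,\dots,t\}$ has $\sum_i|h_i(r_0)|\leq s/(t+1)$. Thus $|h(r_0)|\leq s\|h\|_1/(t+1)$ for all $h\in V$. Apply this to $h(r)=f(t-r_0+r)$.
\end{proof}

\begin{lemma}\label{lem:meet}
Consider a stationary run of a finite-state rule, and two proposers who each have a home action and at most $s$ states. Call a timestep in which both are away a \emph{meeting}. Suppose that, outside meetings, the utility of each is a fixed function of their own action. Suppose also that, in any given timestep, the probability that at least one is away is at most $\delta$. Then $L$ given consecutive timesteps contain a meeting with probability at most $34\delta\sqrt{sL}$.
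\end{lemma}

\begin{proof}
First start the two proposers at time $0$ in arbitrary states. Let $\tau\geq0$ be their first meeting, and let $Y$ count the timesteps in $[0,\tau]$ in which at least one is away. We claim that, for $y>0$ and integers $\ell\geq1$,
\begin{equation}\label{eq:cheap}
\Pr(\ell\leq\tau<\infty,\ Y\leq y)\leq esy^2/\ell.
\end{equation}
The event is empty if $y<1$, so let $y\geq1$ and $\theta=1-1/y$, with $0^0=1$. The law of $(\tau,Y)$ is unchanged if both proposers always receive the utilities they would get outside a meeting. They then form independent $s$-state chains.

Let $Z_i(t)$ count the timesteps before $t$ in which proposer $i$ is away, and set
\[f_i(t)=\E\big[\theta^{Z_i(t)}\,\mathbf{1}\{i\text{ is away at }t\}\big].\]
Then $\sum_tf_i(t)\leq\sum_{r\geq0}\theta^r=y$. Moreover, $f_i$ has the form in Lemma \ref{lem:peak}: take the transition matrix and multiply the contribution of away actions by $\theta$. Hence $f_1(t)\leq sy/(t+1)$. On the event in \eqref{eq:cheap} we have $Z_1(\tau)+Z_2(\tau)=Y-1\leq y-1$, and $\theta^{y-1}\geq1/e$. Its probability is therefore at most $e\sum_{t\geq\ell}f_1(t)f_2(t)\leq esy^2/\ell$, as claimed.

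Now extend the stationary run to all integer times. Let $F$ be the event of a meeting at time $0$. Let $\gamma\geq1$ be the time of the next meeting, which is almost surely finite on $F$ by recurrence. Let $W$ count the timesteps in $[1,\gamma]$ in which at least one of the two is away. By stationarity, the probability that $F$ occurs and $t$ is counted in $W$ equals the probability that at least one is away at time $0$ and the last earlier meeting was at $-t$. Summing over $t\geq1$ gives $\E[W\mathbf{1}_F]\leq\delta$.

Put $p(\ell)=\Pr(F,\gamma\geq\ell)$. We bound $p(2\ell)$ by using Markov's inequality when $W>y$. When $W\leq y$, we condition on the history before timestep $\ell$ and use \eqref{eq:cheap}. This gives
\[p(2\ell)\leq\delta/y+p(\ell)\,esy^2/\ell.\]
With $y=\sqrt{\ell/(2es)}$, we obtain $p(2\ell)\leq p(\ell)/2+\delta\sqrt{2es/\ell}$. Since $p(1)\leq\delta$ and $6+\sqrt{2e}<12/\sqrt2$, induction yields $p(\ell)\leq12\delta\sqrt{s/\ell}$ for powers of two. By monotonicity, $p(\ell)\leq17\delta\sqrt{s/\ell}$ for all $\ell$. Finally, splitting according to the last meeting among the $L$ timesteps shows that the probability in the lemma is $\sum_{\ell=1}^Lp(\ell)\leq34\delta\sqrt{sL}$.
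\end{proof}

\subsection{Matching theory}\label{sec:matching}

For a match $\mu$, let $D_A(\mu)\triangleq\{P:A\succeq_P\mu(P)\}$. We first record two standard consequences of substitutable preferences.

\begin{lemma}\label{lem:floor}
If $\mu$ is stable, then $\Ch_A(D_A(\mu))=\mu(A)$. Consequently, if every proposer $P$ plays $\emptyset$ or an action $a\succeq_P\mu(P)$, then everyone who proposes to their partner in $\mu$ is accepted.
\end{lemma}

\begin{proof}
By substitutability, a proposer in $\Ch_A(D_A(\mu))\setminus\mu(A)$ would block with $A$. Thus $\Ch_A(D_A(\mu))\subseteq\mu(A)\subseteq D_A(\mu)$, and consistency gives the first statement. The second follows by substitutability.
\end{proof}

\begin{lemma}\label{lem:reject}
After a blocking pair $(P,A)$ is satisfied, $A$ would reject everyone it would have rejected before, and everyone it has just displaced.
\end{lemma}

\begin{proof}
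Let $S$ be the old set of partners of $A$, let $S'=\Ch_A(S+P)$, and let $Q$ be such a proposer. In either case $Q\notin\Ch_A(S+P+Q)$. Consistency gives $\Ch_A(S+P+Q)=S'$, and then $\Ch_A(S'+Q)=S'$. Since $Q\notin S'$, the claim follows.
\end{proof}

The next lemma determines the exponents. Its first part uses the familiar fact that deleting at most half the arcs of a loopless digraph makes it acyclic. Its second part adapts the construction of rotations and stable improvement cycles \cite{erdil,faenza}.

\begin{lemma}\label{lem:depth}
Every market has $d(\mathbf{M})\leq\lfloor n/2\rfloor$. Under LAD, $d(\mathbf{M})\leq1$.
\end{lemma}

\begin{proof}
Fix a stable $\mu\neq\mu^*$, and let $X$ be the set of proposers whose partners in $\mu$ and $\mu^*$ differ. Each of them strictly prefers $\mu^*$ and so is matched in $\mu^*$.

Each member of $X$ who is matched in $\mu$ moves either to an acceptor of higher index or to one of lower index. After reversing the indexing if necessary, the set $R$ of those moving higher has at most $\lfloor n/2\rfloor$ members. Make them unmatched. For $j=1,\dots,m$, move the members of $\mu^*(A_j)\setminus\mu(A_j)$ to $A_j$, one at a time. When stage $j$ begins, each member of $\mu(A_j)\setminus\mu^*(A_j)$ has left, either as a member of $R$ or in an earlier stage. The applicants to $A_j$ during this stage thus form a subset of $\mu^*(A_j)$, and all are accepted by substitutability. Each move satisfies a blocking pair of the permitted kind, and the final match is $\mu^*$. Hence $R$ unlocks $\mu$.

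Now assume LAD, and write $D_A=D_A(\mu)$. Since $D_A(\mu^*)\subseteq D_A$, Lemma \ref{lem:floor} gives $|\mu^*(A)|\leq|\mu(A)|$. Everyone matched in $\mu$ is matched in $\mu^*$, so equality holds for every $A$, and all members of $X$ are matched in $\mu$.

Take $P\in X$ and $A=\mu(P)$. Then $D_A(\mu^*)\subseteq D_A\setminus\{P\}\subseteq D_A$, so $\Ch_A(D_A\setminus\{P\})$ has exactly $|\mu(A)|$ members. By substitutability, it consists of $\mu(A)\setminus\{P\}$ and one proposer $\phi(P)\notin\mu(A)$, who strictly prefers $A$ to their partner in $\mu$. If $\phi(P)$ were outside $X$, then $\phi(P)\in D_A(\mu^*)$, and substitutability would give $\phi(P)\in\mu^*(A)$, a contradiction. Thus $\phi$ maps $X$ into itself and has a cycle $Q_1,\dots,Q_r$, with $Q_{i+1}=\phi(Q_i)$ and $Q_{r+1}=Q_1$.

For every set $J\subseteq\mu(A)$ of members of this cycle,
\begin{equation}\label{eq:swap}
\Ch_A(D_A\setminus J)=(\mu(A)\setminus J)\cup\phi(J).
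\end{equation}
Indeed, substitutability shows that the left side contains the right. The right side has $|\mu(A)|$ members because $\phi$ is injective on the cycle, and LAD allows no more.

Make $Q_1$ unmatched and, for $i=1,\dots,r$, move $Q_{i+1}$ to $\mu(Q_i)$. At every stage, the applicants to each $A$ form a subset of \eqref{eq:swap}, where $J$ is the set of proposers who have left $A$. All are therefore accepted, and each move satisfies a permitted blocking pair. The final match $\nu>\mu$ has $\nu(A)=\Ch_A(D_A\setminus J)$ for the final set $J$. If $A\succ_P\nu(P)$, then $P\in D_A\setminus J$, so consistency gives $\Ch_A(\nu(A)+P)=\nu(A)$. Thus $\nu$ is stable, and $\{Q_1\}$ unlocks $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rule}}\label{sec:upper}

In this subsection, $c$ and $C$ denote positive constants that depend only on $n$, $m$ and $K$ and may change from line to line. We take $\epsilon$ sufficiently small, and \textit{state} refers to the profile of all proposers' states.

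A timestep is \textit{quiet} if everyone repeats. A state is \textit{at rest} if a quiet timestep leaves it unchanged. In such a state the trial actions form a match, and every matched proposer has $\tu=O_P(\ta)\geq\bu$ and $w=0$. Any state is brought to rest by $K$ quiet timesteps. Indeed, by consistency, the departure of rejected applicants does not alter who is accepted, and every rejected proposer departs within $K$ timesteps. A state is \textit{settled} if it is at rest, its match is stable, and every unmatched proposer has $\ba=\emptyset$.

A \textit{move} from a state at rest consists of a timestep in which one proposer experiments and all others repeat, followed by $K$ quiet timesteps. For any prescribed proposer and acceptor, with probability at least $c$ the next non-quiet timestep occurs within $\lceil1/\epsilon\rceil$ timesteps and begins the prescribed move. A move satisfies the blocking pair $(P,A)$ provided that
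\begin{equation}\label{eq:allowed}
O_P(A)>\bu,\quad\text{or}\quad P\text{ is unmatched and }A=\ba.
\end{equation}
Condition \eqref{eq:allowed} holds automatically when $P$ is matched.

\begin{lemma}\label{lem:settle}
From any state, the expected time until the next visit to a settled state is at most $C/\epsilon$.
\end{lemma}

\begin{proof}
It suffices to reach a settled state from any state at rest in at most $C$ moves. Each block of $C/\epsilon$ timesteps then contains a settled state with conditional probability at least $c$. We adapt the two phases of Ackermann et al.\ \cite{ackermann}; paths to stability with substitutable preferences were studied in \cite{kojima}.

In Phase 1, satisfy blocking pairs whose proposer is matched until none remain. No unmatched proposer becomes matched, and each mover strictly improves, so this takes at most $nm$ moves.

In Phase 2, repeatedly choose an unmatched proposer $P$ who belongs to a blocking pair or has $\ba\neq\emptyset$, and apply the first of the following cases that holds:
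\begin{itemize}
\item Case 1: $\ba\neq\emptyset$ and $\ba$ would reject $P$. Let $P$ experiment at $\ba$. Then $P$ adopts $\ba$, is rejected $K$ more times, and clears the baseline. By consistency, the match is unchanged.
\item Case 2: $\ba\neq\emptyset$ and $\bu\neq O_P(\ba)$. Let $P$ experiment at $\ba$. Then $P$ is accepted and corrects $\bu$. Return to Phase 1.
\item Case 3: otherwise, move $P$ to their favorite acceptor among those that would accept them. Here $\bu$ is correct, and $\ba$ is either $\emptyset$ or one of these acceptors, so \eqref{eq:allowed} holds.
\end{itemize}
A correct baseline utility never becomes incorrect, so Case 2 occurs at most $n$ times. Within one run of Phase 2, Lemma \ref{lem:reject} shows that no matched proposer comes to belong to a blocking pair, and that no pair is satisfied twice. Case 3 therefore occurs at most $nm$ times per run. Case 1 occurs at most $n$ times in a row. The procedure thus ends after at most $C$ moves, and it ends in a settled state.
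\end{proof}

\textit{Step 1: Stability.} A \textit{cycle} is the play from one visit to a settled state until the next. It is \textit{short} if it lasts at most two timesteps and nobody adopts an action, and \textit{long} otherwise.

Consider a cycle that starts at a stable match $\mu$. If its first timestep has no experiment or withdrawal, then $\mu$ is played and the cycle ends. Suppose instead that its first timestep has one experiment, everyone else repeats, and the next timestep is quiet. The experimenter adopts nothing, because the state is settled. Anyone they displace is rejected only once, and $K\geq2$. This cycle is also short.

A long cycle therefore needs a withdrawal, or two choices other than repeating, in its first two timesteps. It has probability at most $C\epsilon^2$. By Lemma \ref{lem:settle}, a cycle has expected length at most $C$, and
\begin{equation}\label{eq:cycle}
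\E[\text{number of its timesteps with }\mu^t\neq\mu]\leq C\epsilon.
\end{equation}
At most $t$ cycles begin in the first $t$ timesteps. Together with Lemma \ref{lem:settle}, this proves statement 1. It also proves statement 2 when $d=0$, so assume $d\geq1$ in Steps 2--5.

\textit{Step 2: Setting the baselines.} For a stable match $\mu$, let $e(\mu)$ be the unique settled state whose trial and baseline actions both equal $\mu$. From a settled state, a cycle consists of a lone confirmation by a given proposer with probability at least $\epsilon^2/2$, and it is long with probability at most $C\epsilon^2$. Short cycles preserve the trial actions, and they reset $k$ only when the baseline is set to the trial action. Hence, from any settled state with match $\mu$, with probability at least $c$ every matched proposer confirms $K$ times within $C\epsilon^{-2}$ timesteps and before any long cycle. The process then reaches $e(\mu)$.

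\textit{Step 3: Keeping the baselines.} Say that a cycle from $e(\mu)$ \textit{fails} if some baseline changes during it. We claim that this has probability at most $C\epsilon^K$.

Until the first change, each trial action is $\emptyset$ or is weakly preferred to the proposer's partner in $\mu$. The test $u\leq\bu$ thus cannot change a baseline. The first change must come from $K$ rejections at the baseline or from $K$ confirmations within the cycle.

By Lemma \ref{lem:floor}, a rejection at the baseline requires someone else to experiment. Between the $K$ rejections, the proposer can only have experimented, since an acceptance of the trial action or a withdrawal resets $w$. So the first cause requires $K$ consecutive timesteps that each contain an experiment. A union bound over the starting timestep bounds its probability by $(n\epsilon)^K$ times the expected length of the cycle.

For the second cause, Lemma \ref{lem:settle} shows that, from any state, the probability of a confirmation before the next visit to a settled state is at most $n\epsilon^2\cdot C/\epsilon$. Applying the strong Markov property $K$ times gives the bound $(C\epsilon)^K$. This proves the claim.

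A cycle from $e(\mu)$ that does not fail ends at a stable match $\nu\geqslant\mu$, since unmatched proposers in a settled state have empty baselines. If $\nu=\mu$, it ends at $e(\mu)$. If $\nu>\mu$, we say that it \textit{climbs}.

\textit{Step 4: Climbing.} Let $\mu\neq\mu^*$ be stable, and let $R$ be a smallest set that unlocks it. Then $1\leq|R|\leq d$, and all members of $R$ are matched in $\mu$. From $e(\mu)$, the first timestep is a lone withdrawal by a prescribed member of $R$ with probability at least $\epsilon^2/2$. The resulting state is at rest. For each further member of $R$, the next non-quiet timestep is a lone withdrawal by that member with probability at least $c\epsilon$.

Next, follow a shortest sequence of blocking pairs from the definition of unlocking. It repeats no match, so it has length at most $C$. Throughout, all actions are $\emptyset$ or weakly preferred to $\mu$. Thus \eqref{eq:allowed} holds at every move, and no baseline changes, by Lemma \ref{lem:floor}. With probability at least $c$, these moves are the next to occur. They end at a stable match $\nu\neq\mu$. No proposer $P$ who is matched in $\mu$ is unmatched in $\nu$, since $(P,\mu(P))$ would then block by Lemma \ref{lem:floor}. The final state is therefore settled.

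A cycle from $e(\mu)$ thus climbs with probability at least $c\epsilon^{d+1}$, and fails with probability at most $C\epsilon^K\leq C\epsilon^{d+2}$. Otherwise it returns to $e(\mu)$. By Wald's identity, the expected time until a cycle climbs or fails is at most $C\epsilon^{-d-1}$. For small $\epsilon$, Markov's inequality then shows that the process climbs within $C\epsilon^{-d-1}$ timesteps with probability at least $1/2$.

\textit{Step 5: Accuracy.} A strictly increasing sequence of matches has at most $nm$ steps. By Lemma \ref{lem:settle} and Steps 2 and 4, the process reaches $e(\mu^*)$ from any state within $C\epsilon^{-d-1}$ timesteps with probability at least $c$. The expected time to reach $e(\mu^*)$ is therefore at most $C\epsilon^{-d-1}$.

A cycle from $e(\mu^*)$ cannot climb, so it returns to $e(\mu^*)$ unless it fails. By \eqref{eq:cycle} and Step 3, the expected number of timesteps with $\mu^t\neq\mu^*$ between consecutive visits to $e(\mu^*)$ is at most
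\[C\epsilon+C\epsilon^K\cdot\epsilon^{-d-1}\leq2C\epsilon.\]
At most $t$ such intervals begin in the first $t$ timesteps, which proves statement 2.

Finally, for any $d$, only finitely many states are reachable from a given initial state. Every recurrence class contains a settled state, which has a self-loop, so every class is aperiodic. Hence $\Pr(\mu^t\neq\mu^*)$ converges, and statement 2 bounds its limit. The choices of $K$ follow from Lemma \ref{lem:depth}. \hfill$\square$

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:memory}}\label{sec:lower}

We start each team member of $\mathbf{M}_g$ in a state acquired in a market where staying home is correct. Combining players from different games is a standard device for uncoupled dynamics \cite{hart}, and the cost of coincidences between rarely active agents is familiar from neighbor discovery in wireless networks \cite{mcglynn}.

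A \textit{reference run} for a team member $P$ is a run of $\Gamma$ for $L$ timesteps, from a random initial state, in any market where $P$ has the same utility function as in $\mathbf{M}_g$.

\begin{lemma}\label{lem:splice}
Let $\Gamma$ be $(\delta,T)$-accurate in $\mathbf{M}_g$. Suppose that each team member has a reference run in which they are away with probability at most $p$ in each timestep, and receive default feedback throughout with probability at least $1-\eta$. Then
\[T\geq L\big(1-\delta-2g\eta-2gLp^{g+1}\big).\]
\end{lemma}

\begin{proof}
Generate the $2g$ reference runs independently. Start each team member in $\mathbf{M}_g$ from their initial state in their own run, and let them use the same random draws. Start the other proposers anywhere.

A breakthrough requires one of $2g$ specified sets of $g+1$ members to be away. By independence, the $2g$ action sequences from the reference runs contain a breakthrough with probability at most $2gLp^{g+1}$. Suppose that they contain none, and that each member receives only default feedback in their own run. By induction on time, each member then has the same states, actions and feedback in $\mathbf{M}_g$ as in their run. In particular, $\mu^*$ is never played in these $L$ timesteps. Averaging \eqref{eq:accurate} over the initial state gives $\delta L+T\geq L(1-2g\eta-2gLp^{g+1})$.
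\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds follow from Theorem \ref{thm:rule} with $\epsilon=\delta/C$ and Lemma \ref{lem:depth}.

For the lower bounds, let $\Gamma$ be $(\delta,T)$-accurate throughout the class, with $\delta\leq1/4$. Take $g=\lfloor n/2\rfloor$ for statement 1 and $g=1$ for statements 2 and 3. Then $\mathbf{M}_g$ belongs to the class. Set
\[L=\left\lfloor\frac{1}{8g(2\delta)^{g+1}}\right\rfloor.\]
We construct reference runs with $p=2\delta$ and $\eta\leq L(2\delta)^{g+1}$. Lemma \ref{lem:splice} then gives $T\geq L/4$, as required.

Fix $P\in G_j$, and choose an integer $H$ with $\delta(H+L)+T\leq2\delta H$. Take a market in the class whose POSM assigns $P$ to $A_j$. Run $\Gamma$ from any initial distribution, and discard an independent, uniformly random number of initial timesteps from $\{0,\dots,H-1\}$. By \eqref{eq:accurate}, $P$ is away in each of the next $L$ timesteps with probability at most $2\delta$. It remains to choose the market and the initial distribution so that $\eta$ is small.

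If incomplete markets are allowed, use a one-to-one market in which $P$ is unacceptable to $A_{3-j}$ and is ranked first by every other acceptor. Its POSM assigns $P$ to $A_j$, and $P$ always receives default feedback. Thus $\eta=0$.

For complete markets with $n\geq3$, let $Z=\mathbf{P}\setminus\{P\}$, and let every member of $Z$ rank $A_{3-j}$ first. Give $A_{3-j}$ the first tier $Z$ and the second tier $\{P\}$, and let every other acceptor accept all applicants. This market is complete and obeys LAD. Its POSM assigns $Z$ to $A_{3-j}$ and $P$ to $A_j$. Moreover, $P$ receives default feedback unless all of $Z$ is absent from $A_{3-j}$.

Members of $Z$ are never rejected, so each evolves independently of all other proposers. Choose an integer $H'$ with $\delta(H'+H+L)+T\leq2\delta H'$. Initialize each member of $Z$ by running them from a fixed state for an independent, uniformly random number of timesteps from $\{0,\dots,H'-1\}$. By \eqref{eq:accurate}, each is then absent from $A_{3-j}$ with probability at most $2\delta$ in each of the next $H+L$ timesteps, independently of the others. Hence $\eta\leq L(2\delta)^{n-1}\leq L(2\delta)^{g+1}$, because $n-1\geq g+1$.
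\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
Consider $\mathbf{M}_1$, with $G_j=\{P_j\}$. To build a reference run for $P_j$, change only the utility function of $P_{3-j}$, so that their home becomes their favorite acceptor. The new market is complete and one-to-one, and its POSM sends both team members home. Run the finite Markov chain induced by $\Gamma$ from a stationary distribution.

Dividing \eqref{eq:accurate} by $t$ and letting $t\to\infty$ shows that, in each timestep, at least one of the two is away with probability at most $\delta$. Unless both are away, both receive default feedback. By Lemma \ref{lem:meet}, we may take $p=\delta$ and $\eta=34\delta\sqrt{sL}$. With $L=\lfloor1/(40000s\delta^2)\rfloor$, Lemma \ref{lem:splice} gives
\[T\geq L\big(1-\delta-68\delta\sqrt{sL}-2L\delta^2\big)\geq L/4.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:horizon}]
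For the upper bound, take $\delta=t^{-1/(\kappa+1)}$ in Theorem \ref{thm:main}. Conversely, suppose that a rule spends at most $N>0$ of the first $t$ timesteps away from the POSM in expectation, from every initial state and in every market of the class. Applying this to consecutive blocks of $t$ timesteps shows that it is $(N/t,N)$-accurate. Either $N/t$ exceeds a fixed constant, or Theorem \ref{thm:main} gives $N\geq c(t/N)^\kappa$. In both cases, $N=\Omega(t^{\kappa/(\kappa+1)})$.
\end{proof}

\end{document}
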